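# Limits of Fast Solution Methods for Convex Fractional Differential Equation Optimization with State and Control Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study the worst-case cost of the Alternating Direction Method of Multipliers (ADMM) for the Fractional Differential Equation (FDE) optimization problem of Pougkakiotis, Pearson, Leveque, and Gondzio, on a space-time grid with $N=n^d$ points, $d\ge3$. We fix the equation, a zero source, and the bounds $0\le y\le1$, $-3d\le u\le1$. Only the desired state varies. Its norm, the starting point, and the parameters are polynomially bounded in $N$, and the sub-problems are solved exactly. If only one variable is bounded, ADMM with a fixed penalty reaches accuracy $\epsilon$ in $N^{O(1)}\log(1/\epsilon)$ iterations. If both are bounded, we prove that the worst-case count is $\epsilon^{-2}$, up to factors polynomial in $N$, for all $\epsilon\ge 2^{-cn^{d-1}/\log n}$. For each $n$ and $\epsilon$, one desired state is hard for all such starting points, all step-lengths below the golden ratio, and all adaptive penalties of polynomially bounded variation. The proof represents an arbitrary sparse linear system of size $cn^{d-1}/\log n$ exactly by a face of the fixed feasible set, and this size is optimal up to logarithms. It follows also that any high-accuracy solver of cost $N^a$ solves general linear programs with $m$ nonzeros at cost $m^{ad/(d-1)}$, up to factors polynomial in the bit length.

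## 1 Introduction

Fractional Differential Equations (FDEs) describe processes with memory or long-range interaction [17]. Their discretizations are dense, so optimization subject to an FDE is practical only when the structure of the matrices is exploited. Pougkakiotis, Pearson, Leveque, and Gondzio [18] did this for problems with box constraints. Their Alternating Direction Method of Multipliers (ADMM) retains the multilevel Toeplitz structure, and each inner Krylov step costs $O(N\log N)$ operations. They do not bound the number of outer iterations. They mention linear convergence under assumptions such as strong convexity, and report that problems with bounds on both the state and the control are the hardest.

Several general results bear on the outer iteration. ADMM converges linearly under strong convexity and rank conditions [9], and on piecewise linear-quadratic problems [19], at a rate that depends on the instance. For two subspaces, the rate of the equivalent Douglas–Rachford method is determined by the angle between them [2]. Slow examples were given by Davis and Yin [7] in infinite dimensions, and recently by Chen, Sun, Yuan, Zhang, and Zhao [6], who obtain a residual of order $k^{-1/2}$ at a prescribed iteration $k$. These are the closest lower bounds known to us. Their constraints and starting points are designed for the purpose, so they do not decide what happens for a given differential operator. For primal-dual active set methods, mesh dependence is analyzed in [16].

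Another line of work shows that special problems are as hard as general ones. Linear programs reduce to two-commodity flow [10, 13] and to three-way transportation problems [8], and sparse linear systems reduce to Maxwell's equations [1]. We follow this tradition, but our constraints and Hessian depend only on the grid size.

In this paper we show that bounding both variables changes the complexity of the problem in [18]. For the constant bounds and polynomially bounded data described in the abstract, we obtain three results.

- The worst-case number of ADMM iterations is $\epsilon^{-2}$, up to powers of $N$, down to an exponentially small $\epsilon$ (Theorem 6.1). With two space dimensions it reaches $2^{\Omega(N^{2/3}/\log N)}$, at an accuracy for which either set of bounds alone requires only polynomially many iterations. The sub-problems are solved exactly, so a better inner preconditioner does not affect this bound.
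- Every homogeneous integer system of size at most $cn^{d-1}/\log n$, in nonnegative variables, is represented by a face of the feasible set with polynomial distortion (Theorem 5.1). Some systems of size $O(n^{d-1}\log^2n)$ are not (Proposition 5.3).
- With two space dimensions, any method that computes high-accuracy solutions in time $N^a$, $a<4/3$, solves general sparse linear programs in subquadratic time (Theorem 6.2).

The main obstacle is non-locality. A grid point interacts with entire grid lines, through weights far larger than the exponentially small quantities we must control. Unwanted interactions therefore have to vanish exactly.

Section 2 collects notation and known results. In Section 3 we analyze ADMM for a generic constraint matrix. Section 4 describes the FDE model, and Section 5 constructs the faces. The complexity bounds are derived in Section 6, and Section 7 concludes.

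## 2 Notation and Theoretical Background

Norms are Euclidean or spectral unless indicated otherwise, and $\|v\|_Q^2=v^TQv$. The letters $c,C$ denote positive constants that may change between occurrences. They may depend on $d$, the fractional orders, the regularization parameter $\gamma$, and the exponent $K$ introduced in Section 3. We always assume that $n$ is sufficiently large.

A matrix or affine map is *tame* if it is invertible and both its linear part and the inverse of that part have norm at most $n^C$. The *size* of an integer matrix $A$ is $|A|=\sum_{i,j}|A_{ij}|$. A *line* is always parallel to a coordinate axis.

The fractional binomial coefficients are $g_0^a=1$ and $g_k^a=(1-\frac{a+1}{k})g_{k-1}^a$, that is, $g_k^a=\Gamma(k-a)/(\Gamma(-a)\Gamma(k+1))$. The following facts are standard [17, 18].

**Proposition 2.1.** *Let $0<\alpha<1<\beta<2$. Then $g_k^\alpha<0$ for $k\ge1$, $g_1^\beta=-\beta$, and $g_k^\beta>0$ for $k\ge2$. For $a\in\{\alpha,\beta\}$ we have $\sum_{k\ge0}g_k^a=0$ and $|g_k^a|=\Theta(k^{-1-a})$.*

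The next lemma is the routing argument of Beneš [4].

**Lemma 2.2.** *Consider a family of source–destination pairs in $\{0,1\}^q$, where each point is a source at most $\Delta$ times and a destination at most $\Delta$ times. The pairs can be joined by walks of $2q$ steps, such that steps $j$ and $2q+1-j$ either flip bit $j$ or stay in place, and at most $\Delta$ walks occupy any point after any step.*

*Proof.* Delete the first bit of every source and destination. The pairs form a bipartite multigraph of maximum degree at most $2\Delta$. By Euler splitting, its edges can be divided into two classes of maximum degree at most $\Delta$. The first step sets bit 1 to the class of the pair. Apply induction in each half of the cube, and correct bit 1 in the last step. ∎

**Theorem 2.3** (Beckermann and Townsend [3]). *For $0<\epsilon<1/2$, a real positive definite Hankel matrix $H$ of order $n$ lies within $\epsilon\|H\|$ of a matrix of rank $O(\log n\log(1/\epsilon))$.*

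## 3 Convergence of the Structure Preserving Method

We first consider the generic problem

$$
\min_{y,u\in\mathbb R^N}\ \tfrac12\|y-\bar y\|_J^2+\tfrac\gamma2\|u\|_J^2\qquad\text{s.t.}\quad Dy+u=0,\quad (y,u)\in\mathcal B. \tag{3.1}
$$

Here $N=n^d$, $\gamma>0$, $J$ is diagonal with entries in $[\frac12,1]$, and $\mathcal B=[y_a,y_b]^N\times[u_a,u_b]^N$, with infinite bounds allowed. We write $\mathcal F=\{y:(y,-Dy)\in\mathcal B\}$, and $\mathcal N(z)$ for the normal cone of $\mathcal B$ at $z$.

**Assumption 1.** The quantities $\|D\|$, $\|D^{-1}\|$ and the moduli of the finite bounds are at most $n^K$. Some feasible point $\tilde v$ has norm at most $n^K$ and satisfies every bound with slack at least $n^{-K}$.

### 3.1 Alternating Direction Method of Multipliers

Put $v=(y,u)$, $Q=J\oplus\gamma J$, $\bar c=(J\bar y,0)$, and

$$
M=\Psi\begin{bmatrix}D&I\\I&0\\0&I\end{bmatrix},\qquad B=\Psi\begin{bmatrix}0&0\\I&0\\0&I\end{bmatrix},
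$$

where $\Psi$ is a positive diagonal matrix. The constraints become $Mv=Bz$, $z\in\mathcal B$, and the augmented Lagrangian is

$$
\mathcal L_\delta(v,z,\lambda)=\tfrac12\|v\|_Q^2-\bar c^Tv+\lambda^T(Mv-Bz)+\tfrac1{2\delta}\|Mv-Bz\|^2 .
$$

**Algorithm 1.** For $k=0,1,\dots$, compute exactly

$$
\begin{aligned}
v^{k+1}&=\arg\min_v\mathcal L_{\delta_k}(v,z^k,\lambda^k),\\
z^{k+1}&=\arg\min_{z\in\mathcal B}\mathcal L_{\delta_k}(v^{k+1},z,\lambda^k),\\
\lambda^{k+1}&=\lambda^k+(\rho/\delta_k)(Mv^{k+1}-Bz^{k+1}).
\end{aligned}
$$

For constant $\delta_k$ this is Algorithm 1 of [18], and $\Psi$ covers the row scaling used in its implementation.

**Assumption 2.** We have $0<\rho<(1+\sqrt5)/2$, $z^0\in\mathcal B$, and $\|z^0\|,\|\lambda^0\|\le n^K$. All $\delta_k$ and all diagonal entries of $\Psi$ lie in $[n^{-K},n^K]$, and $\sum_k|\delta_{k+1}-\delta_k|\le n^K$.

These choices may depend on $\bar y$, and $\delta_k$ may depend on the iterates. Summability conditions of this type are customary for adaptive penalties [12]. If $v^*$ is the solution, we measure accuracy over one full step by

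$$
\mathrm{err}_k=\max\{\|v^k-v^*\|,\ \|z^k-v^*\|,\ \|z^{k-1}-v^*\|\},\qquad k\ge1.
$$

Define $r^0=\lambda^0/\sqrt{2-\rho}$ and

$$
r^{k+1}=\frac{Mv^{k+1}-Bz^{k+1}}{\delta_k},\qquad s^{k+1}=\frac{B(z^{k+1}-z^k)}{\delta_k},\qquad \hat\lambda^{k+1}=\lambda^k+r^{k+1}.
$$

The optimality conditions of the two sub-problems read

$$
Qv^k-\bar c+M^T(\hat\lambda^k+s^k)=0,\qquad B^T\hat\lambda^k\in\mathcal N(z^k),\qquad k\ge1. \tag{3.2}
$$

We use the classical energy inequality of Fortin and Glowinski [11], with a reference multiplier that need not be exact.

**Lemma 3.1.** *Let Assumption 2 hold, let $v^\circ$ be feasible, and let $B^T\lambda^\circ\in\mathcal N(v^\circ)$. Put $\theta=Qv^\circ-\bar c+M^T\lambda^\circ$ and*

$$
\mathcal E_k=\rho^{-1}\|\lambda^k-\lambda^\circ\|^2+(2-\rho)\|r^k\|^2+\delta_k^{-2}\|B(z^k-v^\circ)\|^2 .
$$

*With $\chi_0=0$ and $\chi_k=1+\rho-\rho^2>0$ for $k\ge1$, we have*

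$$
\mathcal E_{k+1}-\mathcal E_k\le\frac{\|\theta\|_{Q^{-1}}^2-\|v^{k+1}-v^\circ\|_Q^2}{\delta_k}-\chi_k\|r^k\|^2+(\delta_{k+1}^{-2}-\delta_k^{-2})\|B(z^{k+1}-v^\circ)\|^2 .
$$

*Proof.* We omit the superscript $k+1$. By (3.2), $Q(v-v^\circ)+\theta+M^T(\hat\lambda-\lambda^\circ+s)=0$. Multiply by $2(v-v^\circ)/\delta_k$, and use $M(v-v^\circ)=\delta_kr+B(z-v^\circ)$. Monotonicity of $\mathcal N$ gives $\langle\hat\lambda-\lambda^\circ,B(z-v^\circ)\rangle\ge0$, so

$$
2\langle\lambda^k-\lambda^\circ+r+s,\,r\rangle+\frac2{\delta_k}\langle s,B(z-v^\circ)\rangle\le\frac{\|\theta\|_{Q^{-1}}^2-\|v-v^\circ\|_Q^2}{\delta_k}.
$$

The left-hand side equals

$$
\frac{\|\lambda-\lambda^\circ\|^2-\|\lambda^k-\lambda^\circ\|^2}{\rho}+\frac{\|B(z-v^\circ)\|^2-\|B(z^k-v^\circ)\|^2}{\delta_k^2}+(2-\rho)\|r\|^2+\|s\|^2+2\langle s,r\rangle .
$$

For $k\ge1$, monotonicity gives $0\le\langle\hat\lambda-\hat\lambda^k,s\rangle=\langle r+(\rho-1)r^k,s\rangle$. Hence $\|s\|^2+2\langle s,r\rangle\ge-(\rho-1)^2\|r^k\|^2$. For $k=0$, the inclusion $z^0\in\mathcal B$ gives $\langle\lambda^0+r,s\rangle\ge0$, and hence $\|s\|^2+2\langle s,r\rangle\ge-\|\lambda^0\|^2$. In both cases the lower bound equals $(\chi_k-2+\rho)\|r^k\|^2$, and the claim follows. ∎

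### 3.2 Upper bounds

The following bounds use standard arguments (compare [9]). We include them to track the dependence on $n$.

**Theorem 3.2.** *Let Assumptions 1 and 2 hold, with $\delta_k$ constant, $\|\bar y\|\le n^K$, and $0<\epsilon<1/2$. Then $\mathrm{err}_k\le\epsilon$ for some $k\le n^C\epsilon^{-2}$. If only one of $y,u$ has finite bounds, then $\mathrm{err}_k\le\epsilon$ for all $k\ge n^C\log(1/\epsilon)$. Here $C$ also depends on $\rho$.*

*Proof.* Comparison with $\tilde v$ gives $\|v^*\|\le n^C$. Let $\lambda^*$ be an exact multiplier. Then

$$
n^{-K}\|B^T\lambda^*\|_1\le\langle B^T\lambda^*,v^*-\tilde v\rangle=-\langle Qv^*-\bar c,v^*-\tilde v\rangle\le n^C.
$$

Stationarity in $u$ bounds the remaining block of $\lambda^*$. Apply Lemma 3.1 with $(v^\circ,\lambda^\circ)=(v^*,\lambda^*)$, so that $\theta=0$ and $\mathcal E_0\le n^C$. Since $\|z^k-v^k\|\le n^C\|r^k\|$, the sequence $\mathcal E_k$ is non-increasing and

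$$
\mathrm{err}_k^2\le n^C(\mathcal E_{k-2}-\mathcal E_{k+1}),\qquad k\ge2.
$$

Summation proves the first claim.

If one variable is free, the corresponding block of $\hat\lambda^k-\lambda^*$ vanishes. Vectors with this block equal to zero satisfy $\|\lambda\|\le n^C\|M^T\lambda\|$, by the bounds on $D$ and $D^{-1}$. Moreover, $\|r^k\|,\|s^k\|\le n^C\mathrm{err}_k$ and $\lambda^k=\hat\lambda^k+(\rho-1)r^k$. Thus (3.2) gives $\mathcal E_k\le n^C\mathrm{err}_k^2$. It follows that $\mathcal E_{k+1}\le(1-n^{-C})\mathcal E_{k-2}$, which proves the second claim. ∎

### 3.3 Nearly dependent active constraints

Suppose that the active constraints at a feasible point are nearly dependent. We split the dependence into its positive and negative parts, and make the positive part the exact multiplier. The negative part is then an almost exact multiplier, from which the iterates can recede only slowly. Since the two parts are orthogonal, the iterates must recede from it in order to converge.

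**Theorem 3.3.** *Let Assumption 1 hold, with all bounds finite. Let $y^\circ\in\mathcal F$, and suppose that its active inequalities are lower state bounds and upper control bounds. Write them as $Gy\le b_G$, so that each row of $G$ is a row of $-I$ or of $-D$. Suppose that all other inequalities have slack at least $n^{-K}$, and that*

$$
0<\sigma:=\min_{\|\mu\|=1}\|G^T\mu\|<n^{-K}.
$$

*Then there is a desired state with $\|\bar y\|\le n^C$ for which every run satisfying Assumption 2 has $\mathrm{err}_k>\sigma$ for all $1\le k\le n^{-C}\sigma^{-2}$.*

*Proof.* For a vector $\mu$ indexed by the rows of $G$, define $w(\mu)=(w_y,w_u)$ as follows. Place $-\mu_i$ at the coordinate of each active state bound, $\mu_i$ at that of each active control bound, and zero elsewhere. Put $\Lambda\mu=\Psi^{-1}(-w_u,w_y,w_u)$. Then

$$
B^T\Lambda\mu=w(\mu),\qquad M^T\Lambda\mu=(G^T\mu,0).
$$

Let $R\ge1$ be chosen below; the constants in the estimates do not depend on it. Choose $\mu$ with $\|\mu\|=R$ and $\|G^T\mu\|=R\sigma$. Write $\mu=\mu^+-\mu^-$ for its positive and negative parts. After a change of sign, $\|\mu^+\|\ge R/2$. With $u^\circ=-Dy^\circ$ and $v^\circ=(y^\circ,u^\circ)$, set

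$$
J\bar y=Jy^\circ-\gamma D^TJu^\circ+G^T\mu^+,\qquad \lambda^\pm=\Psi^{-1}(-\gamma Ju^\circ,0,0)+\Lambda\mu^\pm .
$$

Both $B^T\lambda^\pm$ lie in $\mathcal N(v^\circ)$. The residual $\theta$ of Lemma 3.1 is zero for $\lambda^+$, so $v^*=v^\circ$. For $\lambda^-$ it has norm $R\sigma$.

Suppose that $\mathrm{err}_k\le\sigma$. Every bound active at $z^k$ is active at $v^\circ$, so $B^T\hat\lambda^k=w(\mu')$ for some $\mu'$. We have $\|r^k\|,\|s^k\|\le n^C\sigma$, and (3.2) yields $\|M^T(\hat\lambda^k-\lambda^+)\|\le n^C\sigma$. The $u$-block of this estimate shows that $\hat\lambda^k-\lambda^+$ is within $n^C\sigma$ of $\Lambda(\mu'-\mu^+)$. The $y$-block then gives $\|G^T(\mu'-\mu^+)\|\le n^C\sigma$. By the definition of $\sigma$,

$$
\|\lambda^k-\lambda^+\|\le n^C. \tag{3.3}
$$

Now sum Lemma 3.1 with $\lambda^\circ=\lambda^-$. The changes of penalty contribute at most $n^C$ in total, because $z^j\in\mathcal B$ and $\sum_j|\delta_{j+1}^{-2}-\delta_j^{-2}|\le n^C$. Since $\|\lambda^0-\lambda^-\|\le\|\Lambda\mu^-\|+n^C$, we obtain

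$$
\|\lambda^k-\lambda^-\|^2\le\|\Lambda\mu^-\|^2+n^C(R+kR^2\sigma^2).
$$

The vectors $\Lambda\mu^\pm$ have disjoint supports. Hence (3.3) implies

$$
\|\lambda^k-\lambda^-\|^2\ge\|\Lambda\mu^+\|^2+\|\Lambda\mu^-\|^2-n^CR .
$$

As $\|\Lambda\mu^+\|\ge n^{-K}R/2$, these inequalities give $1\le n^{C_1}(R^{-1}+k\sigma^2)$, where $C_1$ is independent of $R$ and of the run. Taking $R=2n^{C_1}$ gives $k\ge\frac12n^{-C_1}\sigma^{-2}$ and $\|\bar y\|\le n^C$. ∎

## 4 The FDE-Constrained Optimization Model

We use the model of [18] with $d-1\ge2$ space dimensions; its experiments have $d=3$. The operator is a Caputo time derivative of order $\alpha\in(0,1)$, minus Riesz derivatives of orders $\beta_1,\dots,\beta_{d-1}\in(1,2)$. The grid is $\{1,\dots,n\}^d$, with time last and step $h=1/(n+1)$. The matrix $J$ holds the trapezoidal weights. The Grünwald–Letnikov discretization is $D=\kappa I-W$, where

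$$
(Wy)_i=\sum_{\nu<d}\sum_{k\ge1}w_k^\nu\,(y_{i+k\mathbf e_\nu}+y_{i-k\mathbf e_\nu})+\sum_{k\ge1}w_k^d\,y_{i-k\mathbf e_d},
$$

and $y$ is zero outside the grid. With $c_\nu=h^{-\beta_\nu}/(2|\cos(\beta_\nu\pi/2)|)$ for $\nu<d$, the coefficients are

$$
w_1^\nu=c_\nu(1+g_2^{\beta_\nu}),\quad w_k^\nu=c_\nu g_{k+1}^{\beta_\nu}\ (k\ge2),\quad w_k^d=h^{-\alpha}|g_k^\alpha|,\quad \kappa=h^{-\alpha}+\sum_{\nu<d}2\beta_\nu c_\nu .
$$

We number the space directions so that $\omega:=w_1^1=\max_{\nu<d}w_1^\nu$. From now on,

$$
\mathcal F=\{y:\ 0\le y\le1,\ \ -3d\le u\le1\},\qquad u=-Dy. \tag{4.1}
$$

**Lemma 4.1.** *The weights $w_k^\nu$ are positive and decreasing in $k$, and the following hold.*

1. *For $k\le n$, we have $n^{-C}\le w_k^\nu\le n^C$ and $w_{2k}^\nu\ge cw_k^\nu$. For $2\le k\le n$, we have $w_{k-1}^1-w_{k+1}^1\ge n^{-C}$.*
2. *We have $w_1^\nu\le\omega$ for all $\nu$, $w_2^1\le\omega/12$, and $2\le\omega\le\kappa\le(3d-2)\omega$.*
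3. *There is an integer $s_0$, independent of $n$, with $\sum_{\nu\ge2}w_{s_0}^\nu\le\omega/4$.*
4. *The row sums of $W$ are at most $\kappa-w_n^d$, and Assumption 1 holds for all sufficiently large $K$.*

*Proof.* Monotonicity and parts 1 and 3 follow from Proposition 2.1 and the recurrence. In particular, $w_k^1-w_{k+1}^1=w_k^1(1+\beta_1)/(k+2)$ for $k\ge2$. Part 2 follows from

$$
g_3^\beta=\tfrac16\beta(\beta-1)(2-\beta)\le\tfrac1{12},\qquad 1+g_2^\beta\le2\beta\le3(1+g_2^\beta),
$$

together with $\omega\ge\max\{2,h^{-\alpha}\}$ for large $n$. On the infinite grid the row sums equal $\kappa$, and on our grid the term $w_n^d$ is always absent. Thus $\|D^{-1}\|_\infty\le1/w_n^d$. The constant state $1/(2\kappa)$ provides $\tilde v$. ∎

We shall impose linear equations by making the upper control bound active at two points that flank a free state value.

**Definition 4.2.** A *layout* consists of disjoint sets of grid points $\mathcal V$ (*carriers*) and $\mathcal P$ (*pivots*), all of whose coordinates $2,\dots,d$ are multiples of $s_0$. For each pivot $p$ we require that:

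- its *sensors* $p^\pm=p\pm\mathbf e_1$ are grid points outside $\mathcal V\cup\mathcal P$;
- no line through $p^+$ or $p^-$ contains a pivot other than $p$;
- the lines through $p$ in directions $2,\dots,d$ contain no other point of $\mathcal V\cup\mathcal P$.

Let $\mathcal Z$ be the complement of $\mathcal V\cup\mathcal P$ in the grid. For every $y$,

$$
u_{p^\pm}=\omega y_p+f_p^\pm-\sum_{i\in\mathcal Z}D_{p^\pm,i}\,y_i,\qquad f_p^\pm:=\sum_{i\in\mathcal V}W_{p^\pm,i}\,y_i. \tag{4.2}
$$

The *selected* inequalities are $y_i\ge0$ for $i\in\mathcal Z$, and $u_i\le1$ at the sensors. When they are all active, each pivot imposes the equation $f_p^+=f_p^-$ on the carriers. The next lemma shows that the remaining inequalities do not interfere.

**Lemma 4.3.** *Suppose that the selected inequalities hold with equality, and that $0\le y_i\le1/(4\kappa)$ on $\mathcal V$. Then $y\in\mathcal F$, and every other inequality has slack at least $\min\{n^{-C},\min_{i\in\mathcal V}y_i,\min_pf_p^+\}$.*

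*Proof.* The carriers contribute at most $1/4$ to any entry of $Wy$. By (4.2), $y_p=(1-f_p^+)/\omega\in[\frac3{4\omega},\frac1\omega]$. Hence $0\le y\le\frac12$ and $u_i\ge-\kappa y_i\ge-(3d-2)$. It remains to bound $u_i$ from above when $i$ is not a sensor.

Suppose first that $i_\nu$ is not a multiple of $s_0$ for some $\nu\ge2$. Of the lines through $i$, only the one in direction $\nu$ can meet $\mathcal V\cup\mathcal P$. If it contains a pivot $p$, it contains no other such point, and $u_i\le\omega y_p=1-f_p^+$. Otherwise $u_i\le1/4$.

In the remaining case, note that every line contains at most one pivot. A pivot other than $i$ on a line through $i$ is at distance at least $2$ in direction 1, and at least $s_0$ in the other directions. Lemma 4.1 gives $u_i\le\frac14+\frac1{12}+\frac14$. ∎

## 5 Sparse Linear Systems as Faces of the Feasible Set

**Theorem 5.1.** *There is $c_0>0$ with the following property. Let $A\in\mathbb Z^{m_1\times m_2}$ have no zero row or column, and let $|A|\le c_0n^{d-1}/\log n$. Then there are a subsystem $Gy\le b_G$ of the lower state bounds and upper control bounds in (4.1), a tame affine bijection $y\mapsto(\eta(y),x(y))\in\mathbb R^{N-m_2}\times\mathbb R^{m_2}$, and a tame matrix $E$, such that:*

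1. *$x_j(y)=y_{i(j)}/\phi_j$ for certain grid points $i(j)$ and numbers $\phi_j>0$;*
2. *$b_G-Gy=E\,(\eta(y),Ax(y))$ for all $y\in\mathbb R^N$;*
3. *if $\eta(y)=0$, $Ax(y)=0$, and $x(y)\in[t,1]^{m_2}$ with $t\ge0$, then $y\in\mathcal F$ and all other inequalities have slack at least $tn^{-C}$.*

*The subsystem and the points $i(j)$ can be found in $N\log^{O(1)}N$ bit operations.*

We turn $A$ into a circuit, distribute the circuit over parallel planes, and place it so that only the intended parts share a line. Throughout, $m=|A|$.

### 5.1 Routing a circuit between planes

Write row $i$ of $Ax=0$ as $x_1+\sum_jA_{ij}^+x_j=x_1+\sum_jA_{ij}^-x_j$. Both sides are non-empty sums of variables, with at most $3m$ terms over all rows. We evaluate them by a directed acyclic graph with $O(m)$ vertices. Each variable has an *input* vertex with one outgoing edge, and is distributed by *copy* vertices, each with one incoming edge and one or two outgoing edges. Each side is accumulated by *sum* vertices, with two incoming edges and one outgoing edge. The two sides of a row end at a *check* vertex. At most $3m$ directed paths join any two vertices.

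Let $q_0=\lfloor\log_2(n/(2s_0))\rfloor$. A label $\ell=(\ell_3,\dots,\ell_d)$, with $0\le\ell_\nu<2^{q_0+1}$, denotes the grid *plane* $\{i: i_\nu=s_0(\ell_\nu+1),\ \nu\ge3\}$. Labels whose entries are all below $2^{q_0}$ form, through their binary digits, a cube of dimension $q=(d-2)q_0$. Note that $2^q\ge cn^{d-2}$.

Distribute the vertices evenly over this cube, and route the edges by Lemma 2.2 with $\Delta=O(1+m/n^{d-2})$. Subdivide each edge once per step. A step that stays in place inserts a copy vertex. A step between $\ell$ and $\ell+2^j\mathbf e_\nu$, in either direction, inserts a *lift* vertex, which uses the three planes

$$
\ell,\qquad\ell+2^j\mathbf e_\nu,\qquad\ell+2^{j+1}\mathbf e_\nu .
$$

The resulting graph is simple, and each of its edges lies in one plane. At any given step, a plane serves in each of the three roles for at most $2\Delta$ lifts. Hence each plane is used by $O(q\Delta)$ vertices and edges.

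### 5.2 Placing the circuit on the grid

The layout consists of *pieces*. A piece has a plane and an integer *address* $(X,Y)$. Its point with *offset* $(o_1,o_2)$ has first two coordinates

$$
\big(8X+o_1,\ 2s_0(8Y+o_2)\big).
$$

All offsets, including those of sensors, will lie in $[-1,5]\times[0,5]$, with $o_1$ and $2o_2$ integral. Pieces with different $X$ therefore share no first coordinate, and pieces with different $Y$ share no second coordinate.

Introduce unknowns $X_a,Y_a$ for each vertex $a$, and $X_e$ for each edge $e$. They take values in $\{1,\dots,\lfloor n/(64s_0)\rfloor\}$, so all points below lie in the grid. A vertex $a$ has address $(2X_a,2Y_a)$ and the following offsets. Each incident edge is assigned its own carrier, called its *port*.

| Vertex | Ports (incoming first) | Other carrier | Pivots |
|---|---|---|---|
| input | $(0,0)$ | none | none |
| check, or copy of degree 2 | $(0,0),(2,2)$ | none | $(1,1)$ |
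| copy of degree 3 | $(0,0),(2,2),(4,4)$ | none | $(1,1),(3,3)$ |
| sum | $(0,0),(0,2),(4,4)$ | $(2,3)$ | $(1,1),(3,5)$ |

A lift has three pieces with the same address: a port $(0,0)$ in its first plane, a port $(2,0)$ in its second, and a pivot $(1,0)$ in its third.

An edge $e$ with ends $a,a'$ has five pieces in its plane. At the end $a$, let the port have offset $(o_1,o_2)$, and put $o=0$ if $a$ is the tail and $o=2$ if it is the head. We place:

- a *corner* carrier at address $(2X_e,2Y_a)$, with offset $(o,o_2)$;
- a *horizontal pivot* at address $(X_a+X_e,2Y_a)$, with offset $((o+o_1)/2,o_2)$.

The pivot is the midpoint of the port and the corner. We do the same at $a'$, whose port has second offset $o_2'$. The fifth piece is a *vertical pivot* at address $(2X_e,Y_a+Y_{a'})$, with offset $(1,(o_2+o_2')/2)$. It is the midpoint of the two corners.

Each address is thus a pair of linear forms in the unknowns, its $X$-form and its $Y$-form. Distinct pieces have distinct pairs of forms, unless they belong to the same lift. A *stack* is a set of planes obtained by varying one entry of a label.

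**Lemma 5.2.** *If $c_0$ is small enough, the unknowns can be chosen so that:*

1. *within each plane, distinct $X$-forms have distinct values, and so do distinct $Y$-forms;*
2. *within each stack, distinct pieces have distinct addresses, unless they belong to the same lift.*

*Proof.* Each plane contains at most $n_1=O(q\Delta)=O(\log n+c_0n)$ pieces, so each stack contains at most $nn_1$. Each unknown occurs in $O(1)$ pieces.

First fix the $X$-unknowns one at a time. We require distinct $X$-forms to have distinct values whenever their pieces share a plane or a $Y$-form. Each requirement says that a nonzero linear form does not vanish. We enforce it when the last unknown of that form is fixed, which excludes at most one value. In addition, when the $X$-form of a piece becomes determined, we forbid every value already taken by at least $\sqrt{nn_1}$ pieces in one of its $d-2$ stacks. Each stack has at most $\sqrt{nn_1}$ such values. At the end, each $X$-value is taken by at most $\sqrt{nn_1}+O(1)$ pieces of any stack.

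Next fix the $Y$-unknowns. We require distinct $Y$-forms to have distinct values whenever their pieces share a plane, or share both a stack and an $X$-value.

In both stages, each choice excludes $O(n_1+\sqrt{nn_1})$ values. For small $c_0$ this is fewer than $\lfloor n/(64s_0)\rfloor$, so the choices are possible, and part 1 holds. If two pieces in a stack have the same address, then their $Y$-forms agree by the second stage. Their $X$-forms then agree by the first stage. This proves part 2. ∎

There are $O(m\log n)$ unknowns, and each choice takes $O(n)$ word operations. The routing takes $O(m\log n)$ word operations. This gives the cost stated in Theorem 5.1.

### 5.3 The equations imposed by the pivots

*Proof of Theorem 5.1.* By Lemma 5.2, two pieces can meet a common line only in the following cases:

- in direction 1, a port, its horizontal pivot, and its corner lie on one line;
- in direction 2, the two corners of an edge lie on the lines through the two sensors of its vertical pivot;
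- in a direction $\nu\ge3$, the two ports of a lift lie on the lines through the two sensors of its pivot.

For direction 1, we have used that the carriers and pivots of a vertex piece have distinct second offsets. Together with the table, this list verifies Definition 4.2. Let $Gy\le b_G$ be the selected inequalities. The list also determines each difference $f_p^+-f_p^-$ exactly, up to sign.

- A horizontal pivot at distance $k\ge2$ from its two carriers gives $(w_{k-1}^1-w_{k+1}^1)(y'-y'')$, where $y',y''$ are their values.
- A vertical pivot, or a pivot of a copy or check vertex, gives $w_k^2(y'-y'')$, where $k$ is the common distance in direction 2.
- A sum vertex with incoming values $y',y''$, inner value $y^{\rm mid}$, and outgoing value $y^{\rm out}$ gives $w_{4s_0}^2y^{\rm mid}-w_{2s_0}^2(y'+y'')$ and $w_{2s_0}^2y^{\rm out}-w_{4s_0}^2y^{\rm mid}$.
- A lift gives $w_k^\nu y''-w_{2k}^\nu y'$, where $k=s_02^j$ and $y',y''$ belong to its first and second planes. This includes $\nu=d$, since the sensors are later in time than both ports.

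The gain of a lift depends only on the bit being flipped, so all gains can be removed by one scaling. For $\ell$ in the cube, define

$$
\phi(\ell)=\frac{c'}{m\kappa}\prod_{(\nu,j):\ \text{bit }j\text{ of }\ell_\nu\text{ is }1}\frac{w^\nu_{s_02^{j+1}}}{w^\nu_{s_02^j}},
$$

with a small constant $c'>0$. There are $O(\log n)$ factors, each in $[c,1]$, so $\phi(\ell)\ge n^{-C}$. The *signal* of a carrier $i$ in plane $\ell$ is $y_i/\phi(\ell)$. For the inner carrier of a sum vertex, we multiply this by $w_{4s_0}^2/w_{2s_0}^2$. Let $x(y)$ be the vector of input signals, which gives part 1.

We now have $f_p^+-f_p^-=\zeta_p\xi_p$, where $n^{-C}\le|\zeta_p|\le n^C$ and $\xi_p$ is a *defect* in the signals. For a check pivot, $\xi_p$ is the signal of the left side of its row minus that of the right side. Every other pivot is followed in the circuit by exactly one carrier, and $\xi_p$ is the signal of that carrier minus the sum of the one or two signals preceding it. This is a bijection between non-check pivots and non-input carriers.

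Let $\xi$ collect the non-check defects. Forward substitution recovers all signals from $(\xi,x)$, with coefficients bounded by the path count $3m$. The defect of check $i$ is $(Ax)_i$ plus a linear form in $\xi$ with coefficients $O(m)$. Define

$$
\eta(y)=\big(y_{\mathcal Z},\ \xi,\ (1-u_{p^+})_{p\in\mathcal P}\big).
$$

From $(\eta,x)$ we recover $y_{\mathcal Z}$, then the carriers, and then the pivots by (4.2). Hence $y\mapsto(\eta,x)$ is tame.

The entries of $b_G-Gy$ are $y_{\mathcal Z}$, the numbers $1-u_{p^+}$, and

$$
1-u_{p^-}=(1-u_{p^+})+\zeta_p\xi_p-\sum_{i\in\mathcal Z}(D_{p^+,i}-D_{p^-,i})y_i .
$$

After reordering, they depend on $(\eta,Ax)$ through a block triangular matrix $E$ with four diagonal blocks. These blocks are diagonal and tame, and all entries of $E$ have modulus at most $n^C$. Thus $E$ is tame, and part 2 holds.

Under the hypotheses of part 3, the selected inequalities are active and every signal lies in $[t,3m]$. For small $c'$, every carrier value lies in $[tn^{-C},1/(4\kappa)]$. Each $f_p^+$ involves at least one carrier, so $f_p^+\ge tn^{-C}$. Lemma 4.3 completes the proof. ∎

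### 5.4 Optimality of the size

**Proposition 5.3.** *For every $K$, there is a matrix $A$ with $|A|\le Cn^{d-1}\log^2n$ that has no representation as in Theorem 5.1 with $\|E^{-1}\|\le n^K$.*

*Proof.* Take a cubic graph on $m_0$ vertices, with $m_0$ an even integer close to $C_2n^{d-1}\log^2n$, in which every set $S$ of at most half the vertices has at least $c|S|$ outgoing edges [5]. Let $A$ express $x_e=x_a+x_{a'}$ for each edge $e=aa'$. If a representation exists, then $\|Ax(y)\|\le n^K\|Gy\|$ for all $y$, by parts 1 and 2.

A hyperplane $i_1=\text{const}$ contains $n^{d-1}\le m_0/3$ points. Hence some cut in the first coordinate leaves at least $m_0/3$ vertex variables on each side. Among the edges across the cut, choose a set $\mathcal S$ of at least $cm_0$ edges whose variables $x_e$ lie on one side, and whose ends $a_e$ on the other side are distinct. Let $\Pi$ be the coordinate projector onto the latter side.

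For $e\in\mathcal S$, consider the solution of $Ax=0$ with $x_{a_e}=1$ and all other vertex variables zero. Part 3 provides feasible points for this solution and for $x=0$. Their difference $y^{(e)}$ satisfies $Gy^{(e)}=0$ and $\|y^{(e)}\|\le\sqrt N$.

The commutator $D\Pi-\Pi D$ consists of two off-diagonal blocks on each of $n^{d-1}$ lines. Up to sign, reordering, and one entry, each block is a submatrix of $c_1[g_{i+j}^{\beta_1}]_{i,j=1}^n$. As in [15], this Hankel matrix is positive definite, because

$$
g_k^\beta=\frac{|\sin\pi\beta|}{\pi}\int_0^1t^{k-\beta-1}(1-t)^\beta\,dt,\qquad k\ge2.
$$

By Theorem 2.3, the commutator is within $n^{-K}/(2N)$ of a matrix of rank $O(n^{d-1}\log^2n)$. For large $C_2$, the kernel of that matrix contains a combination $y=\sum_{e\in\mathcal S}t_ey^{(e)}$ with $\sum t_e^2=1$. Since $|\mathcal S|\le N$, we have $\|y\|\le N$. As $Gy=0$,

$$
\|Ax(\Pi y)\|\le n^K\|G\Pi y\|\le n^K\|(D\Pi-\Pi D)y\|\le\tfrac12 .
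$$

However, entry $e\in\mathcal S$ of $Ax(\Pi y)$ has modulus $|t_e|$, so this norm is at least $1$. This is a contradiction. ∎

## 6 Complexity Results

### 6.1 The number of ADMM iterations

**Theorem 6.1.** *Consider problem (3.1) with the FDE matrix of Section 4 and the bounds (4.1), and fix $K$. For every $\epsilon$ with $2^{-cn^{d-1}/\log n}\le\epsilon<1/2$, there is a desired state with $\|\bar y\|\le n^C$ such that every run of Algorithm 1 satisfying Assumption 2 has*

$$
\mathrm{err}_k>\epsilon\qquad\text{for all }\ 1\le k\le n^{-C}\epsilon^{-2}.
$$

*Proof.* Let $T$ be the $L\times L$ matrix with $1$ on the diagonal and $-2$ on the subdiagonal. Then $2^{L-1}\le\|T^{-1}\|\le2^L$. Apply Theorem 5.1 to $A=[T,\,-T]$, which has $|A|\le6L$. Let $y^\circ$ be the point with $\eta=0$ and $x=(1,\dots,1)$. It is feasible, its active inequalities are exactly $Gy\le b_G$, and all other slacks are at least $n^{-C}$.

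By part 2 of that theorem, $G$ is obtained from $I\oplus A$ by multiplication on both sides by tame matrices. Hence, for a constant $C_0$,

$$
n^{-C_0}2^{-L}\le\sigma=\min_{\|\mu\|=1}\|G^T\mu\|\le n^{C_0}2^{-L}.
$$

Enlarge $K$ to cover Assumption 1 and the slacks. We may assume $\epsilon<n^{-K-2C_0}/2$, since otherwise the claim is vacuous for large $C$. Take $L=\lfloor\log_2(n^{-C_0}/\epsilon)\rfloor\ge1$. For $c\le c_0/6$, the size condition of Theorem 5.1 holds. Moreover, $\epsilon\le\sigma\le2n^{2C_0}\epsilon<n^{-K}$. Theorem 3.3 now applies. ∎

**Remark 6.1.** By Theorem 3.2, the exponent $2$ cannot be increased. The same theorem shows that, for the same desired state and a fixed penalty, $n^C\log(1/\epsilon)$ iterations suffice once either set of bounds is removed. With both sets present, no bound $N^{O(1)}\epsilon^{-a}$ with $a<2$ is valid, although the Hessian $Q$ is diagonal and uniformly well conditioned.

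### 6.2 Arbitrary solution methods

By a *linear program with parameters $(m,L)$*, where $L\ge2+\log_2m$, we mean the following task. We are given integer data $[A_0,b]$, with $m$ nonzeros of modulus below $2^L$, such that $A_0x=b$ has a solution with entries in $[0,2^L]$. We must find $x\ge0$ with $\|A_0x-b\|_\infty\le2^{-L}$. Inequalities and a linear objective reduce to this form by slack variables and bisection; see [10].

**Theorem 6.2.** *Let the fractional orders and $\gamma$ be fixed rationals, and let $a\ge1$. Suppose that an algorithm solves (3.1) with the FDE matrix and the bounds (4.1) to within $2^{-L}$ in the state, for every $\bar y$ with $L$-bit entries, in $N^a(L+\log N)^{O(1)}$ bit operations. Then every linear program with parameters $(m,L)$ can be solved in $m^{ad/(d-1)}L^{O(1)}$ bit operations.*

*Proof.* Delete empty rows and columns, and homogenize to $A_0x-bx_0=0$. As in [10, 13], introduce variables $x_{j,k}$ for $0\le k<L$, with equations $x_{j,k+1}=2x_{j,k}$, and expand each coefficient in binary. This gives a system $Ax=0$ of size $O(mL)$. It has a solution with entries in $[0,1]$ and $x_{0,0}=\tau:=2^{-2L}$. Apply Theorem 5.1 with $N=m^{d/(d-1)}L^{O(1)}$.

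Let $\Phi(y)$ be the sum of the entries of $b_G-Gy$. On $\mathcal F$, we have $\Phi\ge0$, $x(y)\ge0$, and $\|Ax(y)\|\le n^C\Phi(y)$. Some feasible point has $\Phi=0$ and $x_{0,0}=\tau$.

The function $F_0(y)=\frac12\|y\|_J^2+\frac\gamma2\|Dy\|_J^2$ takes values in $[0,C_3N]$ on $\mathcal F$. Choose $\bar y$ so that the objective equals, up to a constant,

$$
F_0(y)+\frac{2C_3N}{\tau}\big(R\,\Phi(y)-x_{0,0}(y)\big).
$$

Comparison with the feasible point above gives $R\,\Phi(y^*)-x_{0,0}(y^*)\le-\tau/2$. Thus $x_{0,0}(y^*)\ge\tau/2$, and $\hat x=x(y^*)/x_{0,0}(y^*)$ is nonnegative, with $\|A\hat x\|\le n^C/R$. The doubling equations give $|\hat x_{j,k}-2^k\hat x_{j,0}|\le2^Ln^C/R$. Hence $(\hat x_{j,0})_{j\ge1}$ has residual at most $(1+mL2^L)n^C/R$ in the original system. This is below $2^{-L-1}$ for $R=2^{CL}$.

It remains to account for precision. The optimality conditions show that $\bar y\mapsto y^*$ is non-expansive in the $J$-norm. The map $y\mapsto x(y)/x_{0,0}(y)$ is $2^{CL}$-Lipschitz within distance $2^{-CL}$ of $y^*$. It therefore suffices to compute $\bar y$, $y^*$, and the $\phi_j$ to $O(L)$ bits, and to replace negative entries of the output by zero. The weights are obtained from their recurrence. Forming $\bar y$ requires adding $O(n^{d-1})$ rows of $D$, each with $O(n)$ nonzeros. The reduction costs $NL^{O(1)}$ bit operations in total. ∎

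**Remark 6.2.** For $d=3$, a nearly linear solver would give the exponent $3/2$ for sparse linear programming, and any $a<4/3$ would give an exponent below $2$. We know of no subquadratic algorithm even for general sparse linear systems of polynomial condition number; the recent bound of Kelner [14] is quadratic in that case. This barrier is conditional, whereas Theorem 6.1 is not.

## 7 Conclusions

In this paper we determined, up to factors polynomial in the grid size, how the worst-case ADMM iteration count depends on the accuracy for an FDE problem with fixed state and control bounds. With either set of bounds alone, the count is at most logarithmic in $1/\epsilon$. With both, it is of order $\epsilon^{-2}$ over an exponentially long range. The feasible set has faces representing arbitrary sparse systems of size nearly $n^{d-1}$, and this also gives a conditional limit for every other high-accuracy method.

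The hard desired states are rough, polynomially large, and dependent on $n$ and $\epsilon$. Theorem 6.1 is informative only below an inverse polynomial tolerance, and it concerns the error rather than a stopping test based on feasibility. It is therefore compatible with the good four-digit results reported in [18]. We leave open whether a fixed smooth desired state can cause a comparable slowdown.
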